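# Limits of Gramian Preconditioning: Dimension Lower Bounds for Riemannian LQG Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kraisler and Mesbahi proved, under a nondegeneracy assumption, that Riemannian gradient descent with the Krishnaprasad–Martin metric converges locally at a linear rate for linear-quadratic Gaussian (LQG) control. We ask how fast this rate can be. We consider plants with $n$ states, a fixed number of inputs and outputs, a minimal optimal controller, and data, gains and closed-loop resolvents bounded independently of $n$. For *every* such plant and *every* choice of metric weights, the Riemannian Hessian at the optimum has condition number $\Omega(n^2/\log n)$. With one input and one output the bound is $\Omega(n^2)$, and unit weights attain it. In that case, for unit weights and all weights that are not nearly degenerate, even methods with momentum or adaptive step sizes need $\Omega(n)$ iterations to halve the cost gap from some starting points near the optimum. Finally, if the first Markov parameter of the optimal controller is bounded away from zero, the Euclidean condition number is exponential in $n$ in every realization.

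## I. Introduction

Direct policy optimization (PO) improves a controller by descending the closed-loop cost in the controller parameters. Its speed depends on the metric used to form the gradient. For the continuous-time linear-quadratic regulator, the closed-loop Gramian gives an essentially ideal metric, that of the natural gradient [2]. In this metric the Hessian at the optimum is as well conditioned as the input weight $R$, whatever the state dimension.

For LQG control the variable is a dynamic controller, and the landscape is harder to analyze. Minimal stationary points are globally optimal [3], and so are all full-order local minima [4]. Convergence guarantees are available for the Youla and history parameterizations [5], [6]. For the state-space parameterization, Kraisler and Mesbahi [1] adapted the Krishnaprasad–Martin (KM) metric [7], using the two closed-loop Gramians. They proved local linear convergence of Riemannian gradient descent (RGD) and observed a large numerical advantage over ordinary gradient descent (GD). Their theorem does not quantify the rate. By analogy with state feedback, one may hope for a dimension-free rate on well-behaved plants, perhaps after tuning the three weights in the metric.

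In this paper, we show that this fails on every plant of a natural well-behaved class. The class (Assumption II.1) consists of plants with a minimal optimal controller and dimension-free bounds on the data, gains and closed-loop resolvents. The numbers of inputs and outputs are fixed. We prove three results.

1. For all weights, the KM condition number at the optimum is $\Omega(n^2/\log n)$, and it is $\Omega(n^2)$ for single-input single-output (SISO) plants. Unit weights give $O(n^2)$. Thus the best fixed-step local rate on a SISO plant is $1-\Theta(n^{-2})$ (Theorem IV.1).
2. If the first Markov parameter of the optimal controller is bounded away from zero, the Euclidean condition number is $e^{\Omega(n)}$ in all coordinates (Theorem IV.5). The local advantage of RGD over GD is then exponential.
3. On SISO plants, with weights that are not nearly degenerate, $k$ steps of any first-order method in the KM metric remove only an $O(k^2/n^2)$ fraction of the cost gap in the worst local direction. For unit weights this is sharp (Theorem V.1).

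The closest earlier negative result we know is a two-state example in [3] with an arbitrarily ill-conditioned Euclidean Hessian. The lower bounds in [8], [9] are statistical, whereas ours hold with exact gradients.

Several of our tools are classical. The Hessian formula comes from completion of squares [10]; a discrete-time analogue appears in [9]. We also use coprime factorizations [11], rational orthonormal bases [12], and the exponential decay of Gramian eigenvalues [13]. The reduction of first-order methods to polynomials is standard [14], [15], and the use of derivative inequalities on a grid goes back to [16]. The main new observation is that, in the setting of the third result, the KM Hessian contains a frequency-weighted copy of the Laguerre Jacobi matrix of size $\Theta(n)$, up to exponentially small errors. This matrix plays the role of Nesterov's tridiagonal worst-case quadratic [14], but it is present in every instance.

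## II. Preliminaries and Notation

Consider the plant and full-order controller
$$\dot x=Ax+Bu+w,\quad y=Cx+v,\qquad \dot\xi=A_{\mathsf K}\xi+B_{\mathsf K}y,\quad u=C_{\mathsf K}\xi,$$
with $x,\xi\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $n\ge2$. The noise intensities are $W\succeq0$ and $V\succ0$. The LQG cost $J$ has weights $Q\succeq0$ and $R\succ0$. We keep the controllability and observability hypotheses of [1].

Let $K$ and $L$ be the regulator and Kalman gains, and put
$$A_c=A-BK,\quad A_o=A-LC,\quad \Phi_c=(sI-A_c)^{-1},\quad \Phi_o=(sI-A_o)^{-1}.$$
The optimal controller is $\mathsf K^*=(A-BK-LC,\,L,\,-K)$, with cost $J^*$. We write $\mathbb L(A,Q)$ for the solution $P$ of $AP+PA^{\mathsf T}=-Q$.

### A. Regular plants

**Assumption II.1.** The controller $\mathsf K^*$ is minimal. The spectral norms of $A,B,C,K,L,R^{\pm1},V^{\pm1}$ and the $H_\infty$ norms of $\Phi_c,\Phi_o$ are at most $\Gamma$.

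Throughout, the constants $c,c'>0$ and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $(\Gamma,m,p)$. A quantity is *negligible* if it is $O(e^{-cn})$. Our lower bounds are trivial for bounded $n$, so their proofs take $n$ large.

The assumption does not require open-loop stability, but stable plants give simple examples in every dimension. Suppose that $A+A^{\mathsf T}\preceq-I$ and that all data, including $R^{-1}$ and $V^{-1}$, have norm at most $\gamma$. Comparison with zero gains bounds both Riccati solutions by $\gamma I$. Kalman's return difference inequality then bounds $\Phi_c$ and $\Phi_o$ in terms of $\gamma$.

Minimality holds for almost all such data. Indeed, the gains are real analytic on the convex set where $A+A^{\mathsf T}\prec0$ and $Q,W,R,V\succ0$, so one minimal example suffices. Take $A$ diagonal with distinct negative entries, identity weights, and all entries of $B,C$ equal to $\epsilon$. As $\epsilon\to0$, both $K/\epsilon$ and $L/\epsilon$ tend to matrices without zero entries, so $\mathsf K^*$ is minimal for small $\epsilon$.

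Under Assumption II.1, every eigenvalue $s_j$ of $A_o$ or $A_c$ satisfies
$$\operatorname{Re}s_j\le-1/\Gamma,\qquad |s_j|\le2\Gamma^2. \tag{1}$$
By Neumann series,
$$\|\Phi_o(s)\|+\|\Phi_c(s)\|\lesssim\frac1{1+|s|}\quad\text{if } \operatorname{Re}s\ge-\frac1{2\Gamma}\ \text{ or }\ |s|\ge4\Gamma^2. \tag{2}$$

### B. The KM metric and the local rate

A tangent vector $\mathbf V=(E,F,G)$ perturbs $(A_{\mathsf K},B_{\mathsf K},C_{\mathsf K})$. Let $W_c,W_o$ be the Gramians of the closed loop
$$A_{\rm cl}=\begin{bmatrix}A&BC_{\mathsf K}\\B_{\mathsf K}C&A_{\mathsf K}\end{bmatrix},\quad B_{\rm cl}=\operatorname{diag}(I,B_{\mathsf K}),\quad C_{\rm cl}=\operatorname{diag}(C,C_{\mathsf K}).$$
Let $\mathbf E,\mathbf F,\mathbf G$ be the derivatives of these three matrices along $\mathbf V$. The metric of [1] is
$$\|\mathbf V\|_{\rm KM}^2=c_1\operatorname{tr}(W_o\mathbf EW_c\mathbf E^{\mathsf T})+c_2\operatorname{tr}(\mathbf F^{\mathsf T}W_o\mathbf F)+c_3\operatorname{tr}(\mathbf GW_c\mathbf G^{\mathsf T}),$$
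where $c_1>0$ and $c_2,c_3\ge0$. A common factor only rescales the step size, so we set $c_1=1$. The other weights may depend on the plant. Define
$$M_F=c_2I+C\,\mathbb L(A_c,I)\,C^{\mathsf T},\qquad M_G=c_3I+B^{\mathsf T}\mathbb L(A_o^{\mathsf T},C^{\mathsf T}C)\,B,$$
and let $\mu$ be the smallest eigenvalue of $\operatorname{diag}(M_F,M_G)$. By Lemma III.2 below, the form is positive definite at $\mathsf K^*$ exactly when $\mu>0$, which we always require. Unit weights have $\mu\ge1$.

A vector is *vertical* if it is tangent to the similarity orbit of $\mathsf K^*$, and *horizontal* if it is KM-orthogonal to that orbit. Let $H$ be the Riemannian Hessian of $J$ at $\mathsf K^*$. Its restriction to horizontal vectors is the Hessian on the quotient manifold [17, Ch. 9]. We denote the condition number of this restriction by $\kappa$.

For any retraction, RGD with step size $\nu$ has derivative $I-\nu H$ at the optimum. Its best local rate, meaning the least spectral radius on the quotient over all $\nu$, is therefore $(\kappa-1)/(\kappa+1)$.

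### C. Function spaces

We use the space $L_2$ of matrix functions on the imaginary axis, with measure $d\omega/2\pi$ and the Frobenius inner product, complexified when convenient. The projections onto $H_2$ and $H_2^\perp$ are $P_+$ and $P_-$. We write $f^\sim(s)=f(-s)^{\mathsf T}$ and $\check f(s)=f(-s)$. A function $g\in H_2$ is identified with its impulse response $g(t)$.

Put $z=(s-1)/(s+1)$. The Laguerre functions $\ell_j=\sqrt2\,z^j/(s+1)$, $j\in\mathbb Z$, form an orthonormal basis of scalar $L_2$. Those with $j\ge0$ span $H_2$, and $\check\ell_j=-\ell_{-j-1}$. The space $\mathcal P_N=\operatorname{span}(\ell_0,\dots,\ell_{N-1})$ consists of $e^{-t}$ times polynomials of degree less than $N$.

Let $\mathcal N\ell_j=j\ell_j$. The Laguerre recurrence $2t\ell_j=(2j+1)\ell_j-(j+1)\ell_{j+1}-j\ell_{j-1}$ gives, for $g=\sum g_j\ell_j\in\mathcal P_N$,
$$2tg=(1-z)(\mathcal N+1)P_+\big[(1-\bar z)g\big],\qquad \int_0^\infty t|g|^2dt=\frac12\sum_{j\ge0}(j+1)|g_j-g_{j+1}|^2. \tag{3}$$

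Call a function *tame* if it is analytic in $z$, with spectral norm $O(1)$, on an annulus $r\le|z|\le1/r$, where $r<1$ depends only on $\Gamma$. Its Laurent coefficients are then $O(r^{|j|})$. By (2) and the identity $|z|^2-1=-4\operatorname{Re}s/|s+1|^2$, the functions $\Phi_o(\pm s)$ and $\Phi_c(\pm s)$ are tame, even after multiplication by $s+1$. Only finitely many tame functions occur below, and we fix one $r$ for all of them.

## III. The Hessian and the Metric in the Frequency Domain

In this section, we express both quadratic forms through the same two orthonormal systems. Put $D_o=I+K\Phi_oB$ and $D_c=I+C\Phi_cL$.

**Lemma III.1.** *We have $J(\mathsf K^*+\epsilon\mathbf V)=J^*+\epsilon^2\|R^{1/2}(T\mathbf V)V^{1/2}\|_2^2+O(\epsilon^3)$, where*
$$T\mathbf V=D_oG\Phi_cL-K\Phi_oE\Phi_cL-K\Phi_oFD_c. \tag{4}$$

*Proof.* Let $\hat x$ be the steady-state Kalman estimate. Completion of squares gives $J-J^*=\mathbb E|R^{1/2}(u+K\hat x)|^2$ in steady state. With $d=\xi-\hat x$,
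$$\dot d=A_od+\epsilon\big((E-BG)\xi+Fy\big),\qquad u+K\hat x=\epsilon G\xi-Kd.$$
These signals are driven by the innovation, which is white with intensity $V$. At $\epsilon=0$, its transfer functions to $\xi$ and $y$ are $\Phi_cL$ and $D_c$. Its transfer function to $u+K\hat x$ is thus $\epsilon T\mathbf V+O(\epsilon^2)$. ∎

Let $X=\mathbb L(A_c,LL^{\mathsf T})$ and $Y=\mathbb L(A_o^{\mathsf T},K^{\mathsf T}K)$. They have norm $O(1)$ by (2). They are positive definite, because $\mathsf K^*$ is minimal and its state matrix equals both $A_c-LC$ and $A_o-BK$. Hence
$$\alpha=K\Phi_oY^{-1/2},\qquad\beta=X^{-1/2}\Phi_cL$$
have orthonormal columns and orthonormal rows, respectively.

From now on, except in §IV-A, the letters $E,F,G$ denote the normalized blocks $Y^{1/2}EX^{1/2}$, $Y^{1/2}F$, $GX^{1/2}$, measured in the Frobenius norm. Then
$$T\mathbf V=D_oG\beta-\alpha E\beta-\alpha FD_c .$$

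**Lemma III.2.** *Define*
$$U=I+\begin{bmatrix}C\\-K\end{bmatrix}\Phi_c\begin{bmatrix}L&B\end{bmatrix},\qquad Z=I+\begin{bmatrix}BK\\C\end{bmatrix}\Phi_o\begin{bmatrix}I&-L\end{bmatrix},$$
$$\Xi_{\mathbf V}(s,s')=\begin{bmatrix}0&C\Phi_o(s)B\,G\beta(s')\\-\alpha(s)F\,C\Phi_c(s')&-\alpha(s)E\beta(s')\end{bmatrix}.$$
*Let $U_2$ be the last $m$ columns of $U$, and $Z_2$ the last $p$ rows of $Z$. Then $U^{\pm1}$ and $Z^{\pm1}$ are tame, and at $\mathsf K^*$,*
$$\|\mathbf V\|^2_{\rm KM}=\|U(s)\Xi_{\mathbf V}(s,s')Z(s')\|_2^2+c_2\|U_2\alpha F\|_2^2+c_3\|G\beta Z_2\|_2^2, \tag{5}$$
*where the first norm is taken in both variables. Consequently,*
$$\|\mathbf V\|^2_{\rm KM}\asymp\|E\|^2+\|FM_F^{1/2}\|^2+\|M_G^{1/2}G\|^2. \tag{6}$$

*Proof.* The inverses of $U$ and $Z$ are obtained by changing the plus sign to a minus sign and exchanging $\Phi_o$ with $\Phi_c$. All four functions are therefore tame.

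The free response satisfies $x=\Phi_o(x_0+Ly+Bu)$ and $\xi=\Phi_o(\xi_0+Ly+Bu)$. Multiplying by $C$ and $-K$ and solving for $(y,u)$ gives
$$C_{\rm cl}(sI-A_{\rm cl})^{-1}=U\operatorname{diag}(C\Phi_o,-K\Phi_o).$$
The forced response satisfies $x-\xi=\Phi_o(w-Lv)$, $x=\Phi_c(w+BK(x-\xi))$ and $\xi=\Phi_cL(v+C(x-\xi))$. Hence
$$(sI-A_{\rm cl})^{-1}B_{\rm cl}=\operatorname{diag}(\Phi_c,\Phi_cL)\,Z.$$
Writing the Gramians as frequency integrals yields (5). Removing $U$ and $Z$ changes each term by a bounded factor, and orthonormality then gives (6). ∎

The next lemma collects standard facts about
$$\Theta_o=I-K\Phi_oY^{-1}K^{\mathsf T},\qquad\Theta_c=I-L^{\mathsf T}X^{-1}\Phi_cL.$$

**Lemma III.3.**

*(a) The functions $\Theta_o,\Theta_c$ are inner, that is, stable and unitary on the axis. The functions $\hat\alpha(s)=(\Theta_o^\sim\alpha)(-s)$ and $\hat\beta(s)=(\beta\Theta_c^\sim)(-s)$ lie in $H_2$.*

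*(b) If $s_j$ are the eigenvalues of $A_o$, then $|\det\Theta_o(s)|^2=\prod_j\big(1-4\operatorname{Re}s\,|\operatorname{Re}s_j|/|s-s_j|^2\big)$. The same holds for $\Theta_c$ and $A_c$.*

*(c) The columns of $\alpha$ span $H_2\ominus\Theta_oH_2$, and the rows of $\beta$ span $H_2\ominus H_2\Theta_c$.*

*(d) $\|\alpha(i\omega)\|_F^2\asymp\|\beta(i\omega)\|_F^2\asymp n/(1+\omega^2)$, and $\|X^{-1/2}L\|_F^2\lesssim n$.*

*Proof.* Put $\bar A=Y^{1/2}A_oY^{-1/2}$ and $\bar K=KY^{-1/2}$, so that $\bar A+\bar A^{\mathsf T}=-\bar K^{\mathsf T}\bar K$. This identity gives
$$\Theta_o^\sim\alpha=\bar K(sI+\bar A^{\mathsf T})^{-1},\qquad\Theta_o^\sim\Theta_o=I,\qquad\det\Theta_o=\frac{\det(sI+\bar A^{\mathsf T})}{\det(sI-\bar A)},$$
which prove (a) and (b). By (a), the $n$ columns of $\alpha$ lie in $H_2\ominus\Theta_oH_2$. That space has dimension $\deg\det\Theta_o=n$, proving (c). The same identity gives
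$$\|\alpha(i\omega)\|_F^2=2\operatorname{Re}\operatorname{tr}(i\omega I-\bar A)^{-1}=\sum_j\frac{2|\operatorname{Re}s_j|}{|i\omega-s_j|^2},$$
and (1) applies. The statements for $\beta$ follow by transposition. Finally, $\|X^{-1/2}L\|_F^2=-2\operatorname{tr}A_c$. ∎

Let $T^*$ be the adjoint of $T$ for the KM and $L_2$ inner products. Put $\mathcal H=TT^*$, an operator on $L_2$. Denote its smallest and largest nonzero eigenvalues by $\lambda_-$ and $\lambda_+$.

**Lemma III.4.** *The range of $T$ is $\mathcal R=H_2\ominus\Theta_oH_2\Theta_c$, and its kernel is the vertical space. Moreover, $\lambda_-\gtrsim1/(n+c_2+c_3)$.*

*Proof.* By Lemma III.3(a), $\Theta_o^\sim(T\mathbf V)\Theta_c^\sim\in H_2^\perp$, so $T\mathbf V\in\mathcal R$. By Lemma III.3(c), each $f\in\mathcal R$ has a unique representation $f=G_0\beta+\alpha F_0\Theta_c$, and $\|f\|_2^2=\|G_0\|^2+\|F_0\|^2$. Take
$$G=G_0,\qquad F=-F_0,\qquad E=Y^{1/2}BG_0+F_0\big(CX^{1/2}+L^{\mathsf T}X^{-1/2}\big).$$
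Substitution gives $T\mathbf V=f$. By (6) and Lemma III.3(d), $\|\mathbf V\|_{\rm KM}^2\lesssim(n+c_2+c_3)\|f\|_2^2$, which bounds $\lambda_-$.

The rank of $T$ is thus $n(m+p)$, and its kernel has dimension $n^2$. The kernel contains the vertical space, since the orbit consists of minimizers. That space has dimension $n^2$ by minimality. ∎

Lemmas III.1 and III.4 give $\kappa\asymp\lambda_+/\lambda_-$. For SISO plants, the nonzero eigenvalues of $H$ are exactly $2RV$ times those of $\mathcal H$.

## IV. Conditioning Analysis

**Theorem IV.1.** *Let Assumption II.1 hold. For all weights with $\mu>0$,*
$$\kappa\gtrsim n^2\quad\text{if }m=p=1,\qquad\kappa\gtrsim n^2/\log n\quad\text{in general}.$$
*If $\mu\ge1/n$ and $c_2,c_3\le n$, in particular for unit weights, then $\kappa\lesssim n^2$.*

The proof treats the two ends of the spectrum separately. A large eigenvalue arises because the $n^2$ directions of $E$ are mapped into a space of dimension $O(n)$. A small eigenvalue arises from variations that $F$ and $G$ can hardly produce.

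**Lemma IV.2.** *We have $\lambda_+\asymp n+1/\mu$.*

*Proof.* Lemma III.3(d) gives $\|\alpha E\beta\|_2^2\lesssim n\|E\|^2$. Together with (6), this proves the upper bound.

For the lower bound, sum over the standard basis matrices:
$$\sum_{j,l}\|\alpha e_je_l^{\mathsf T}\beta\|_2^2=\int\|\alpha\|_F^2\|\beta\|_F^2\,\frac{d\omega}{2\pi}\gtrsim n^2.$$
The map $E\mapsto\alpha E\beta$ has rank at most $n(m+p)$, so its squared norm is $\gtrsim n$. Thus $\lambda_+\gtrsim n$.

Next let $u$ be a unit eigenvector for $\lambda_{\min}(M_G)$. By (2), $|D_o(i\omega)u|\ge1/2$ for $|\omega|$ above a constant. Hence
$$\sum_j\|D_oue_j^{\mathsf T}\beta\|_2^2=\int|D_ou|^2\|\beta\|_F^2\,\frac{d\omega}{2\pi}\gtrsim n.$$
Some $G=ue_j^{\mathsf T}$ therefore shows that $\lambda_+\gtrsim1/\lambda_{\min}(M_G)$. The argument for $M_F$ is symmetric. ∎

For $g\in H_2^{m\times p}$, define
$$f_g=\Theta_o\check g\,\Theta_c,\qquad\eta(g)=\max\big\{\|P_-(\Theta_o\check g)\|_2,\ \|P_-(D_o^\sim\Theta_o\check g)\|_2,\ \|P_-(\check g\,\Theta_cD_c^\sim)\|_2\big\}.$$
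The map $g\mapsto f_g$ is an isometry into $L_2$.

**Lemma IV.3.** *For every $\mathbf V$,*
$$\big|\langle T\mathbf V,f_g\rangle+\langle\hat\alpha E\hat\beta,g\rangle\big|\le\eta(g)\,(\|F\|+\|G\|). \tag{7}$$
*If $\|g\|_2=1$ and $\eta(g)\le1/2$, then*
$$\lambda_-\lesssim\int_0^\infty t\|g(t)\|_F^2\,dt+\frac{\eta(g)^2}{\mu}. \tag{8}$$

*Proof.* We have $\langle D_oG\beta,f_g\rangle=\langle G\beta\Theta_c^\sim,D_o^\sim\Theta_o\check g\rangle$. The first argument lies in $H_2^\perp$ and has norm $\|G\|$, so this term is at most $\eta(g)\|G\|$ in modulus. The $F$ term is symmetric. Reflecting $s\mapsto-s$ in the $E$ term gives (7).

In the time domain,
$$\langle\hat\alpha E\hat\beta,g\rangle=\int_0^\infty\!\!\int_0^\infty\big\langle\hat\alpha(t)E\hat\beta(\tau),\,g(t+\tau)\big\rangle\,dt\,d\tau. \tag{9}$$
The two factors have squared norms $\|E\|^2$ and $\int t\|g\|_F^2dt$. By Cauchy–Schwarz and (6), $\|T^*f_g\|_{\rm KM}^2$ is at most a constant times the right side of (8).

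Since $f_g\perp\Theta_oH_2\Theta_c$, its projection onto $\mathcal R$ is $P_+f_g$. Also $\|P_-f_g\|_2\le\|P_-(\Theta_o\check g)\|_2\le1/2$. The Rayleigh quotient of $P_+f_g$ now gives (8). ∎

In the SISO case, both inner functions act as a long delay in the Laguerre index.

**Lemma IV.4.** *Let $m=p=1$. There is an integer $N\asymp n$ with the following property. For every tame scalar $\rho$ and $\Theta\in\{\Theta_o,\Theta_c\}$, the product $\rho\Theta$ is at negligible uniform distance, on the axis, from $z^{2N}H_\infty$. In particular, $\eta(g)$ is negligible for all unit $g\in\mathcal P_N$.*

*Proof.* The circle $|z|=r$ corresponds to a fixed compact subset of $\operatorname{Re}s>0$. By (1) and Lemma III.3(b), $|\Theta|\le e^{-c'n}$ there. Cauchy's estimate bounds the $j$th Laurent coefficient of $\rho\Theta$ by $O(e^{-c'n}r^{-j})$ for all $j\in\mathbb Z$. The sum of these bounds over $j<2N$ is negligible for $N=\lfloor c'n/(4\log(1/r))\rfloor$.

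For the last claim, take $\rho=1,D_o^\sim,D_c^\sim$ and note that $z^{2N}\check g\in H_2$. ∎

*Proof of Theorem IV.1.* Lemmas III.4 and IV.2 give $\kappa\lesssim(n+1/\mu)(n+c_2+c_3)$, which proves the upper bound.

Let $m=p=1$, and normalize $g=\sum_{j<N}(N-j)\ell_j$. By (3), $\int t|g|^2dt\lesssim1/N$. Lemmas IV.2–IV.4 yield
$$\kappa\gtrsim\frac{n+1/\mu}{1/n+e^{-cn}/\mu}\gtrsim n^2.$$

For general $m,p$, let $\zeta\ge4\Gamma^2$ be real. Lemma III.3(b) gives unit vectors $u,v$ such that $|\Theta_o(\zeta)u|$ and $|v^{\mathsf T}\Theta_c(\zeta)|$ are at most $e^{-cn/\zeta}$. Take $g=\sqrt{2\zeta}\,uv^{\mathsf T}/(s+\zeta)$. It has unit norm, and $\int t\|g\|_F^2dt=1/(2\zeta)$.

For $\Psi\in H_\infty$ we have $P_-(\Psi\check g)=\Psi(\zeta)\check g$, and likewise for right multiplication. Both $D_o^\sim\Theta_o$ and $\Theta_cD_c^\sim$ lie in $H_\infty$ by Lemma III.3(a). The matrices $D_o(-\zeta)$ and $D_c(-\zeta)$ are $O(1)$ by (2). Hence $\eta(g)\lesssim e^{-cn/\zeta}$. Choosing $\zeta=cn/\log n$ gives
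$$\kappa\gtrsim\frac{n+1/\mu}{(\log n)/n+1/(\mu n^2)}\gtrsim\frac{n^2}{\log n}.\qquad∎$$

### A. Comparison with ordinary gradient descent

The Euclidean metric depends on the realization of the controller. No choice of realization makes its condition number polynomial.

**Theorem IV.5.** *Let Assumption II.1 hold, and suppose $\|KL\|\ge1/\Gamma$. At every realization of $\mathsf K^*$, the ratio of the largest to the smallest nonzero eigenvalue of the Euclidean Hessian is $\gtrsim e^{cn}$.*

*Proof.* We use the unnormalized blocks of (4). A change of coordinates replaces $E$ by $SES^{-1}$ and preserves the value of the Hessian form.

The vector $(I,0,0)$ has Euclidean norm $\sqrt n$ in all coordinates. Its image under $T$ is $-KL/s^2+O(|s|^{-3})$, whose $H_2$ norm is $\gtrsim1$. The largest eigenvalue is therefore $\gtrsim1/n$.

The Laguerre coefficients of $K\Phi_o$ are $m\times n$ matrices of norm $O(r^j)$. Choose a unit vector $x$ annihilated by the first $\lfloor(n-1)/m\rfloor$ of them. Then $\|K\Phi_ox\|_2$ is negligible, and so is the Hessian form at $\mathbf V=(xx^{\mathsf T},0,0)$.

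The first block of $\mathbf V$ has trace one in all coordinates. The first block of a vertical vector is a commutator and has trace zero. By Lemma III.4, $\mathbf V$ is therefore at Euclidean distance at least $n^{-1/2}$ from the kernel of the Hessian. The smallest nonzero eigenvalue is thus negligible. ∎

## V. Limits of Acceleration

A large condition number does not by itself limit accelerated methods, since conjugate gradients can exploit a clustered spectrum. In this section, we rule out such clustering for SISO plants.

By a *first-order method* we mean an iteration
$$\mathsf K_{i+1}=\mathsf K_i-\sum_{j\le i}\nu_{ij}\nabla J(\mathsf K_j),\qquad\mathsf K_0=\mathsf K^*+\epsilon\mathbf V, \tag{10}$$
where $\nabla J$ is the KM gradient. The real coefficients may depend arbitrarily on the plant and the iterates, provided they stay bounded as $\epsilon\to0$. This covers step-size schedules, the backtracking rule of [1], and heavy-ball and Nesterov momentum. Other retractions or vector transports alter (10) by $O(\epsilon^2)$, which does not affect the result.

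**Theorem V.1.** *Let $m=p=1$, let Assumption II.1 hold, and let $\mu\ge1/n$. For each $k\ge1$ there is a horizontal $\mathbf V\neq0$ such that every first-order method satisfies*
$$\liminf_{\epsilon\to0}\frac{J(\mathsf K_k)-J^*}{J(\mathsf K_0)-J^*}\ \ge\ 1-O\!\left(\frac{k^2}{n^2}\right).$$
*If also $c_2,c_3\le n$, then RGD with $k$ Chebyshev step sizes makes this limit at most $1/\cosh^2(ck/n)$ for every horizontal $\mathbf V\ne0$.*

The proof has three steps. We identify $\mathcal H$ on a subspace of dimension $N\asymp n$. We then construct approximate eigenvectors at all scales. Finally, we show that no low-degree polynomial equal to one at the origin is small on the resulting spectrum. The hypotheses of the lower bound are in force throughout, and $N$ is as in Lemma IV.4.

The scalar functions $w_o=U_2^\sim U_2$ and $w_c=Z_2Z_2^\sim$ are tame and even in $s$. They are $\asymp1$ on the axis and equal to $1$ at $s=\infty$. Their real parts stay bounded below on a thinner annulus, so their logarithms are tame too. Splitting the Laurent series of the logarithms gives functions $\varphi_o,\varphi_c$ with real coefficients such that
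$$w_o|\varphi_o|^2=w_c|\varphi_c|^2=1\quad\text{on the axis},$$
and $\varphi_o^{\pm1},\varphi_c^{\pm1}$ are tame and lie in $H_\infty$. Put $\varphi=\varphi_o\varphi_c$ and
$$\mathcal Lg=\varphi\cdot\big(t\,P_+(\varphi^\sim g)\big).$$
Here $t$ multiplies in time and $\varphi$ multiplies in frequency. For $\varphi=1$, the operator $2\mathcal L$ is the Laguerre Jacobi matrix.

**Lemma V.2.** *For every unit $g\in\mathcal P_N$, the norm $\|\mathcal Hf_g-f_{\mathcal Lg}\|_2$ is negligible.*

*Proof.* By linearity we may take $g$ real. We construct $\mathbf V$ with $T\mathbf V$ close to $f_{\mathcal Lg}$ and $\mathbf V$ close to $T^*f_g$.

*Step 1: a two-variable function.* Let $h=P_+(\varphi^\sim g)\in\mathcal P_N$. Since $h$ is $e^{-t}$ times a polynomial of degree less than $N$,
$$h(t+\tau)=\sum_{j,l<N}\gamma_{jl}\ell_j(t)\ell_l(\tau),\qquad\sum\gamma_{jl}^2=\int th^2dt\lesssim n.$$
Define $e(s,s')=\varphi_o(s)\varphi_c(s')\sum\gamma_{jl}\ell_j(s)\ell_l(s')$. Then
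$$e(s,s)=(\mathcal Lg)(s),\qquad(P_+\otimes P_+)\big[w_o(s)w_c(s')e\big]=g(t+\tau). \tag{11}$$
The first identity holds because setting $s'=s$ convolves the two time variables, which turns $h(t+\tau)$ into $th(t)$. For the second, note that $w_o\varphi_o=1/\varphi_o^\sim$ and $w_c\varphi_c=1/\varphi_c^\sim$ are anticausal filters. On $t,\tau\ge0$, applying such a filter to either variable of $h(t+\tau)$ amounts to applying it to $h$. Finally, $P_+(h/\varphi^\sim)=g$.

*Step 2: the tangent vector.* Put $a_j=\Theta_o\check\varphi_o\check\ell_j$ and $b_l=\Theta_c\check\varphi_c\check\ell_l$ for $0\le j,l<N$. By Lemma IV.4, each lies at negligible distance from $z^NH_2$. Also $a_j\perp\Theta_oH_2$ and $b_l\perp\Theta_cH_2$. By Lemma III.3(c), $P_+a_j$ and $P_+b_l$ are therefore combinations of the entries of $\alpha$ and $\beta$, respectively. Define $\mathbf V=(E,0,0)$ by
$$-\alpha(s)E\beta(s')=\sum\gamma_{jl}(P_+a_j)(s)\,(P_+b_l)(s'). \tag{12}$$

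The function (12) differs negligibly from $\Theta_o(s)\Theta_c(s')e(-s,-s')$, both in two-variable $L_2$ and in $L_2$ of the diagonal $s'=s$. To check the latter, write
$$a_jb_l-(P_+a_j)(P_+b_l)=(P_-a_j)b_l+(P_+a_j)(P_-b_l),$$
and use $\|b_l\|_\infty\lesssim1$ and $\|P_+a_j\|_\infty\lesssim\sqrt n$, the second by Lemma III.3(d). It follows from (11) that $T\mathbf V-f_{\mathcal Lg}$ is negligible.

*Step 3: the adjoint.* Pair $\mathbf V$ with any $\mathbf V'=(E',F',G')$ using (5). Write $U=[U_1\ U_2]$, and let $Z_1$ be the first $n$ rows of $Z$. Each term involving $G'$ or $F'$ contains one of the factors
$$\langle P_+a_j,\ U_2^\sim U_1C\Phi_oB\rangle,\qquad\langle P_+b_l,\ C\Phi_cZ_1Z_2^\sim\rangle.$$
Each second argument is a tame multiple of $\ell_0$, so its Laguerre coefficients decay geometrically. Each first argument is negligibly close to $z^NH_2$. These factors are therefore negligible.

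In the term involving $E'$, replace (12) by $\Theta_o(s)\Theta_c(s')e(-s,-s')$, at a negligible cost times $\|E'\|$. Move the inner functions to the other side and reflect both variables. By (11) and (9), the result is
$$-\big\langle w_o(s)w_c(s')e,\ \hat\alpha(s)E'\hat\beta(s')\big\rangle=-\langle g,\hat\alpha E'\hat\beta\rangle.$$
Together with (7) and Lemma IV.4, this shows that
$$\big|\langle\mathbf V,\mathbf V'\rangle_{\rm KM}-\langle f_g,T\mathbf V'\rangle\big|\lesssim e^{-cn}\big(\|E'\|+\|F'\|+\|G'\|\big).$$
Since $\mu\ge1/n$, it follows from (6) that $\|\mathbf V-T^*f_g\|_{\rm KM}$ is negligible. Apply $T$, whose norm is $O(\sqrt n)$ by Lemma IV.2. ∎

**Lemma V.3.** *There are $\Lambda\asymp n$ and $\delta\lesssim1/n$ such that every point of $[0,1]$ lies within $\delta$ of $\sqrt{\lambda/\Lambda}$ for some nonzero eigenvalue $\lambda$ of $\mathcal H$.*

*Proof.* Identify $\sum g_j\ell_j$ with $\sum g_jz^j$, so that $\mathcal N=z\,d/dz$. With $a=(1-z)\varphi$, equation (3) gives $2\mathcal Lg=a(\mathcal N+1)P_+(\bar ag)$.

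Suppose that $g_j$ vanishes outside $N/2<j<N$. Because $a$ is tame, omitting $P_+$ causes a negligible relative error. The product rule gives $a(\mathcal N+1)(\bar ag)=\mathcal N(|a|^2g)+(a-\mathcal Na)\bar ag$. Therefore
$$\|2\mathcal Lg-\mathcal N(|a|^2g)\|_2\lesssim\|(1-z)g\|_2+e^{-cn}\|g\|_2. \tag{13}$$

Write $|a(e^{i\vartheta})|^2=\psi(\vartheta)^2=\sum_l\sigma_le^{il\vartheta}$, where $\psi(\vartheta)=2\sin(\vartheta/2)|\varphi(e^{i\vartheta})|$. The coefficients satisfy $\sigma_l=\sigma_{-l}=O(r^{|l|})$. Moreover, $\psi(0)=0$, $\psi'(0)=1$ and $\psi''=O(1)$. Thus $\psi'\in[1/2,2]$ on an interval $[0,4y_0]$ with $y_0\asymp1$.

Fix $y\in[1/N,y_0]$. For $j\in\mathbb Z$, let $\bar j$ be the point of $[N/2,N]$ nearest to $j$, and define
$$\vartheta_j=\psi^{-1}\Big(y\sqrt{N/\bar j}\Big),\qquad S_0=0,\quad S_j-S_{j-1}=\vartheta_j,\qquad g_j=\chi(j/N)\,e^{iS_j}.$$
Here $\chi\ne0$ is a fixed smooth function supported in $(1/2,1)$. We have $\vartheta_j\lesssim y$ and $|\vartheta_{j+1}-\vartheta_j|\lesssim y/N$. Hence $\|g\|_2\asymp\sqrt N$ and $\|(1-z)g\|_2\lesssim y\|g\|_2$.

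Use $S_{j\pm l}=S_j\pm l\vartheta_j+O(l^2y/N)$ and expand $\chi$ to first order. The two terms containing $\chi'$ combine into a multiple of $(l/N)\sin(l\vartheta_j)$. Since $y\ge1/N$, we obtain
$$g_{j+l}+g_{j-l}=2\cos(l\vartheta_j)\,g_j+O(l^2y/N).$$
The error vanishes when $|j|>N+|l|$. Multiply by $j\sigma_l/2$ and sum over $l$. The left side becomes the $j$th coefficient of $\mathcal N(|a|^2g)$. The main term becomes $j\psi(\vartheta_j)^2g_j=Ny^2g_j$. The error has $\ell^2$ norm
$$\lesssim\sum_lr^{|l|}\,l^2\,\frac yN\,(N+|l|)^{3/2}\lesssim y\sqrt N.$$

By (13) and Lemma V.2, $\|2\mathcal Hf_g-Ny^2f_g\|_2\le C_0\,y\|f_g\|_2$, with $1\le C_0=O(1)$. Since $\mathcal H$ is self-adjoint and has finite rank, it has an eigenvalue $\lambda\ge0$ with $|2\lambda/N-y^2|\le C_0y/N$. For $y>C_0/N$ this eigenvalue is nonzero, and $|\sqrt{2\lambda/N}-y|\le C_0/N$. Take $\Lambda=Ny_0^2/2$. ∎

**Lemma V.4.** *Let $P$ be a real polynomial of degree at most $k$ with $P(0)=1$. Then $|P(\lambda)|\ge1-256k^2\delta^2$ for some nonzero eigenvalue $\lambda$ of $\mathcal H$.*

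*Proof.* We may assume $256k^2\delta^2<1$, and $\delta\le1/200$ since $n$ is large. Put $q(y)=P(\Lambda y^2)(1-y^2)^k$. Let $M\ge1$ be the maximum of $|q|$ on $[-1,1]$, attained at $y_*\ge0$.

On $[-1/2,1/2]$ we have $|P(\Lambda y^2)|\le(4/3)^kM$. By the extremal property of Chebyshev polynomials, the maximum of a polynomial of degree $2k$ grows by at most a factor $16^k$ when the interval is doubled. Thus $M\le(64/3)^k(1-y_*^2)^kM$, and so $1-y_*^2\ge3/64$.

Choose $y=\sqrt{\lambda/\Lambda}$ within $\delta$ of $y_*$. Then $1-y^2\ge1/32$, so $|\arccos y-\arccos y_*|\le\sqrt{32}\,\delta$. The trigonometric polynomial $q(\cos\vartheta)$ has degree at most $4k$ and is stationary at $\arccos y_*$. Bernstein's inequality bounds its second derivative by $16k^2M$. Therefore $|P(\lambda)|\ge|q(y)|\ge M(1-256k^2\delta^2)$. ∎

*Proof of Theorem V.1.* Induction in (10) gives $\mathsf K_k=\mathsf K^*+\epsilon P_\epsilon(H)\mathbf V+O(\epsilon^2)$. Here $P_\epsilon$ has degree at most $k$, bounded coefficients, and $P_\epsilon(0)=1$. Expand $\mathbf V=\sum v_i\mathbf V_i$ in orthonormal horizontal eigenvectors of $H$, with eigenvalues $\lambda_i$. The ratio of the cost gaps is
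$$\sum_i\pi_iP_\epsilon(\lambda_i)^2+O(\epsilon),\qquad\pi_i=\frac{\lambda_iv_i^2}{\sum_j\lambda_jv_j^2}.$$
Every probability vector $\pi$ arises from some $\mathbf V$. The sum is linear in $\pi$, which ranges over a compact simplex, and convex in the polynomial. The minimax theorem and Lemma V.4, applied to $P(2RV\,\cdot)$, give
$$\max_\pi\inf_P\sum_i\pi_iP(\lambda_i)^2=\inf_P\max_iP(\lambda_i)^2\ge1-512k^2\delta^2.$$
This proves the lower bound.

For the upper bound, take as step sizes the reciprocals of the roots of the degree-$k$ Chebyshev polynomial for $[\min\lambda_i,\max\lambda_i]$. Then $\max_i|P(\lambda_i)|\le1/\cosh(2k/\sqrt\kappa)$, and $\kappa\lesssim n^2$ by Theorem IV.1. ∎

## VI. Conclusion and Future Directions

For SISO plants satisfying Assumption II.1, we have determined how far the local rate in [1] can be improved. The best fixed-step rate over all KM weights is $1-\Theta(n^{-2})$. With unit weights, the best first-order method needs $\Theta(n)$ iterations to halve the cost gap in the worst local direction. Both statements hold for each plant in the class.

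For multivariable plants, a factor $\log n$ remains between our bounds on $\kappa$, and we have not proved the acceleration lower bound. All results are local and count iterations rather than arithmetic operations. They also do not cover all coordinate-invariant metrics, since a metric that agrees with the quotient Hessian at the optimum has $\kappa=1$. Theorem IV.1 does extend to any metric within a constant factor of a KM metric at $\mathsf K^*$. A dimension-free rate therefore requires more than a bounded reweighting of the two Gramians.
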